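# Instance-Optimal Nearest Neighbor Search from Sample Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Can sample queries be turned, in polynomial time, into a nearest neighbor data structure that is nearly as fast as the best index for their distribution? We show that they can, for exact Euclidean search in any dimension and for every database and query distribution. The comparison class consists of all polynomial-size indexes that prune by the triangle inequality. It includes backtracking trees with arbitrary hyperplane or ball splits, cover trees, and pivot tables. If such an index needs $K$ tests on a query, our structure computes $K$ distances up to logarithmic factors and runs in time $\tilde O(DK+K^{1+\eta})$, where $D$ is the dimension and $\eta>0$ is any constant. It uses polynomial space, and $O(n\log n)$ samples suffice to match the best balanced tree on most queries. Under the orthogonal vectors hypothesis, both the query time and this sample size are nearly optimal. For trees with a margin we also give a much smaller structure.

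## 1 Introduction

A nearest neighbor (NN) index stores $n$ points of $\mathbb R^D$ and finds the ones closest to a query. In high dimension, no efficiently constructible exact index is believed to be much better than a linear scan in the worst case. Yet a tree that suits the data and the queries can be very fast.

Cayton and Dasgupta [1] proposed treating the choice of index as a learning problem. They proved generalization bounds for KD-trees and rectilinear cell structures and gave heuristics for fitting both. They also suggested designing a new structure specifically for this framework, and using margins to reach richer classes. Behind these proposals lies a computational question, taken up recently in [2]:

> Given a database and sample queries, can one efficiently build a structure whose query time is close to that of the best index in a rich class?

We answer this question for indexes that prune by the triangle inequality. Let $K(q)$ be the least number of tests with which a given index could certify the answer to $q$, even if it knew in advance which tests to make. Our main result, Theorem 10, is a polynomial-time learner that never sees this index and answers queries exactly in time

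$$\tilde O\big(D\,K(q)+K(q)^{1+\eta}\big).$$

The bound holds for a $1-\delta$ fraction of queries once the sample is $1/\delta$ times the size of the index. It also holds in expectation with a larger, still polynomial, sample. The sample affects only the speed: every query is answered correctly with high probability.

The learner does not fit a tree. It stores the lines joining database points to sample queries. Whenever some index answers a query cheaply, the points nearly tied with the answer fall into a few small clusters. A stored line then passes close enough to the query to let a table tell these clusters apart.

The price is space, which is a polynomial of large degree depending on $\eta$. Theorem 12 reduces the space to $\tilde O(nD+n^{1+\eta})+\tilde O(n)\,(K/\delta)^{O(1)}$ when the competing tree has a margin. Theorem 13 gives the conditional lower bounds.

## 2 Related work

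Most classical exact indexes measure the query against a hyperplane or a reference point and then discard part of the database. Examples are KD-trees [3], ball trees [4], vantage-point trees [5], cover trees [6], Orchard's method [7] and AESA [8]. Their known time bounds require low ambient or intrinsic dimension, and on some distributions trees provably fail [9, 10]. Hetland [11] identified the least number of distance computations for a metric query with the size of a minimum dominating set. Our benchmark is essentially his, extended to hyperplanes and to reference points outside the database.

Sample queries were used to choose KD-tree splits in [12], and by Clarkson [13] to build a metric index that is fast under a packing condition. Kalavas and Psarros [14] learn a partition tree with a near-optimal number of visited nodes for approximate range counting, where each visit calls an auxiliary search structure.

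The closest work is that of Khanna, Padaki and Waingarten [2]. They assume that a balanced halfspace tree routes every query to its neighbor without backtracking. With Gaussian-like marginals and polylogarithmic dimension, they learn a linear-space structure with query time $o(nD)$. Their trees need not certify their answers, so their benchmark is incomparable with that of Theorem 10. Theorem 12 does apply to their trees, with a margin assumption in place of the distributional ones.

Instance optimality originates in [15] and was developed for low-dimensional geometry in [16]. Andoni and Beaglehole [17] posed it as a challenge for NN search, and there are exact algorithms competitive with the best use of a given hash forest [18]. We know of no earlier algorithm whose total query time is competitive with the best backtracking tree in unrestricted dimension.

Several of our tools are borrowed. Tabulating rounded random projections comes from [19, 20]. Mahabadi [21] solved approximate nearest line search in polynomial space, and we include a short proof of the case we need. The coarse-to-fine search resembles navigating nets [22]. We compute nets by hashing as in [23] and choose radii by region growing [24]. The use of random projection to exploit a margin goes back to [25].

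## 3 Learning framework

The database $X$ consists of $n\ge2$ distinct points. Database points and queries lie in a subset of $\mathbb Z^D$ of diameter at most $\Delta$, where $\Delta\geq 2$ is a power of two. For a given $k$, let $r(q)$ be the Euclidean distance from $q$ to its $k$th nearest neighbor. The task is to report

$$\Gamma(q)=\{x\in X:\|x-q\|\le r(q)\}.$$

The learner receives $X$ and a sample $Q=\{q_1,\dots,q_m\}$ drawn iid from an unknown distribution $\mathcal D$.

We work in the real RAM with rounding and random sampling. The notation $\tilde O$ hides powers of $\log(n+m+D+\Delta)$, and constants may depend on $\eta\in(0,1]$. A set is *$s$-separated* if its pairwise distances exceed $s$.

**Definition 1.** *A* probe *is a function $\phi(y)=\langle w,y\rangle$ with $\|w\|=1$, or a function $\phi(y)=\|y-b\|$ with* pivot *$b\in\mathbb R^D$. An* index *$I$ is a finite set of pairs $(x,\phi)$ with $x\in X$. Pairs whose probe is a coordinate, or has its pivot in $X$, are* free*: they belong to every index and are not counted in its size $|I|$.*

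*A* certificate *for $q$ is a set $\Phi$ of probes such that every $x\in X\setminus\Gamma(q)$ has some $\phi\in\Phi$ with*

$$(x,\phi)\in I\qquad\text{and}\qquad|\phi(x)-\phi(q)|\ge r(q).$$

*The* cost *$K_I(q)$ is $|\Gamma(q)|$ plus the size of a smallest certificate.*

Computing $\|x-q\|$ is itself a probe, so $1\le K_I(q)\le n$.

A tree with hyperplane or ball splits defines an index by pairing each point with the probes on its path. A tree of depth $h$ therefore has size $O(nh)$. Backtracking search skips a subtree when the distance to the split is at least the current $k$th best distance, which is at least $r(q)$. The splits it tests and the distances it computes thus form a certificate. So $K_I(q)$ is, up to a constant, a lower bound on its work, whatever the order of traversal.

KD-trees searched as in [1, §4.1] have size zero, as do cover trees, Orchard's method and AESA. Pruning rules that combine several probes into one bound, such as the distance to a whole box, are not covered.

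A small cost does not imply low intrinsic dimension or a gap after the nearest distance. Up to rescaling, take $X=\{0,1\}^h\times\{0\}$, $k=1$, and queries $(y,H)$ with $y$ within $1/3$ of a vertex. The doubling dimension is $\Theta(\log n)$, and for large $H$ all $n$ points are almost tied. Yet $h$ of the $2h$ directions $(\pm e_i,-H)$ form a certificate.

## 4 Learning algorithms

We describe two structures. The first competes with every index. The second is smaller and competes with trees that have a margin. Both use the following form of the Johnson–Lindenstrauss lemma, obtained by applying [26] to sums and differences of orthonormal basis vectors.

**Lemma 2.** *Let $\Pi$ be a $d\times D$ matrix with iid $\mathcal N(0,1/d)$ entries, let $V$ be a subspace of dimension at most three, and let $0<\epsilon<1$. With probability at least $1-Ce^{-\epsilon^2d/C}$, for an absolute constant $C$,*

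$$|\langle\Pi y,\Pi y'\rangle-\langle y,y'\rangle|\le\epsilon\|y\|\|y'\|\qquad\text{for all }y,y'\in V.$$

The *sketch* of a vector $h\neq0$ is the pair $(a,z)$, where $a$ is the power of two with $\|h\|\le a<2\|h\|$, and $z$ is $\Pi h/a$ rounded to the grid $(\epsilon/\sqrt d)\mathbb Z^d$. The sketch of $0$ is $(0,0)$. In both cases $\|\Pi h-az\|\le\epsilon a$.

If the conclusion of Lemma 2 holds on a subspace containing $h$ and $y$, then $\|z\|\le2$ and

$$|\langle y,h\rangle-a\langle\Pi y,z\rangle|\le\epsilon a\|y\|+\epsilon a\|\Pi y\|\le3\epsilon a\|y\|.\tag{1}$$

By a volume bound, only $O(1/\epsilon)^d$ grid points have norm at most two.

### 4.1 Line tables

Fix an integer $J$ with $(1+1/J)^2\le1+\eta$. Let $c\ge1$ be the constant of Lemma 4 below, which depends only on $J$, and put

$$\epsilon=\frac1{576\,(4c)^{J+1}}.$$

**Learning method**

Let $\mathcal L$ consist of the lines joining a point of $X$ to a different point of $X\cup Q$, together with the coordinate-parallel lines through points of $X$. There are at most $N=n(n+m+D)$ of them. Write each as $o+\mathbb Rv$, with $o\in X$ and $\|v\|=1$. The distance from a query to such a line is either zero or in $[1/\Delta,\Delta]$, because a parallelogram spanned by integer vectors has integer squared area.

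Draw $\Pi$ with $d=O(\epsilon^{-2}\log N)$. Call it *accurate for $q$* if the conclusion of Lemma 2 holds on $\operatorname{span}(q-o,v,x-x')$ for every line of $\mathcal L$ and all $x,x'\in X$. For any fixed $Q$ and $q$, this fails with probability at most $n^{-3}/2$. We assume accuracy for the rest of Section 4.1.

Given $\ell=o+\mathbb Rv$ in $\mathcal L$, write $q=o+\tau v+h$ with $h\perp v$, and let $(a,z)$ be the sketch of $h$. Call $(\ell,a,z)$ the *key*. There are $N^{O(1)}\log\Delta$ possible keys. The key and the real number $\tau$ determine

$$y(\tau)=\Pi o+\tau\Pi v+az,\qquad F(x)=\|x\|^2-2\langle x,o+\tau v\rangle-2a\langle\Pi x,z\rangle.$$

The point $y(\tau)$ is within $\epsilon a$ of $\Pi q$. By (1), the score $F$ satisfies, for all $x,p\in X$,

$$\Big|\big(\|p-q\|^2+F(x)-F(p)\big)-\|x-q\|^2\Big|\le6\epsilon a\|x-p\|.\tag{2}$$

For a fixed key, each $F(x)$ is affine in $\tau$, and the squared distance from $y(\tau)$ to each projected line is quadratic in $\tau$. Cut the $\tau$-axis wherever two distinct functions of the same kind meet. This gives $O(N^2)$ closed intervals. On each of them, one ordering of $X$ is sorted by $F$, and one projected line is nearest to $y(\tau)$.

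For every key and interval, store the following.

- A line $\ell'\in\mathcal L$ whose projection is nearest to $y(\tau)$.
- A list for every $p\in X$, every power of two $s\in[1/2,\Delta]$, and every $i\in\{0,\dots,J\}$. Put $t_i=(4c)^{i+1}s$. To form the list, scan the points of $X$ within $t_i$ of $p$ in increasing order of $F$, and keep each one that is more than $s$ from all those already kept.

We also store the coefficients of each $F(x)$. The construction takes $N^{O(1)}\operatorname{polylog}\Delta$ time and space. Given the key and $\tau$, the entry is found by binary search in $\tilde O(1)$ time.

**Finding a nearby line**

The error in (2) is proportional to $a$, so a query begins by making $a$ small.

**Lemma 3.** *In $\tilde O(D)$ time one can find a line of $\mathcal L$ whose key has $a\le6\operatorname{dist}(q,\mathcal L)$.*

*Proof.* Start at any line $\ell$, and stop if it contains $q$. Otherwise look up $\ell'$. Move to $\ell'$ if $\operatorname{dist}(q,\ell')\le\operatorname{dist}(q,\ell)/2$, and stop if not. There are $O(\log\Delta)$ moves.

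Accuracy preserves the distance from $q$ to each line within a factor $1\pm\epsilon$, and $\|y(\tau)-\Pi q\|\le\epsilon a$. Hence

$$(1-\epsilon)\operatorname{dist}(q,\ell')\le(1+\epsilon)\operatorname{dist}(q,\mathcal L)+2\epsilon a.$$

If we stop with $q\notin\ell$, then $a<2\operatorname{dist}(q,\ell)$ gives

$$\big(\tfrac{1-\epsilon}2-4\epsilon\big)\operatorname{dist}(q,\ell)\le(1+\epsilon)\operatorname{dist}(q,\mathcal L).$$

Since $\epsilon\le1/30$, this yields $\operatorname{dist}(q,\ell)\le3\operatorname{dist}(q,\mathcal L)$. ∎

From now on, $a$, $F$ and the lists refer to this line.

**Searching**

We need to thin out a set of candidates quickly.

**Lemma 4.** *There is a constant $c=c(J)$ and a randomized procedure* NET$(B,t)$ *that, given $B\subseteq X$ and $t>0$, returns a $t$-separated subset of $B$ within distance $ct$ of every point of $B$. It takes $\tilde O(|B|^{1+1/J})$ time, and its failure probability can be made any fixed inverse polynomial in $n\Delta$.*

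*Proof.* Work with the stored projections $\Pi x$, whose distances are correct within a factor of two. For some $c'=c'(J)\geq1$, the scheme of [27] provides hash functions, computable in $\tilde O(1)$ time, with two properties. Pairs at projected distance at most $2t$ collide with probability $\Omega(|B|^{-1/J})$. *Far* pairs, those at projected distance more than $2c't$, collide with probability at most $1/|B|$. With $\tilde O(|B|^{1/J})$ independent tables, every pair of the first kind collides somewhere with the required probability.

Scan $B$. Discard a point as soon as one of its buckets reveals a kept point that is not far from it, and otherwise keep it. The result has the stated properties with $c=4c'$. Far pairs cost $O(1)$ expected comparisons per point and table. Restarting after twice the expected time, at most logarithmically often, gives a worst-case time bound. ∎

For a squared radius $R$, call $x\in X$ a *target* if $\|x-q\|^2\le R$. Define the *near ties* at scale $s$ by

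$$Y_R(s)=\{x\in X:\|x-q\|^2\le R+as/48\}.$$

Let $L_i(p,s)$ be the prefix of the stored list for $(p,s,i)$ on which

$$\|p-q\|^2+F(x)-F(p)\le R+as/96.$$

Once $\|p-q\|$ is known, the length of this prefix can be found by binary search. Within $t_J$ of $p$, the error in (2) is at most $6\epsilon at_J=as/96$. Therefore:

- **(A)** $L_i(p,s)$ is an $s$-separated subset of $Y_R(s)$ lying within $t_i$ of $p$.
- **(B)** Every target within $t_i$ of $p$ is within $s$ of $L_i(p,s)$.

For (B), note that such a target passes the threshold. It was either kept or is within $s$ of a kept point whose score is no larger.

The search passes from coarse scales to fine ones. Each candidate chooses a radius at which its list grows slowly, which prevents nearby candidates from listing the same points many times.

**procedure** RANGE($R$)

1. Set $s=\Delta$ and $B=L_0(p,s)$ for an arbitrary $p\in X$.
2. While $s\ge1$:
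   - Halve $s$. Let $P=$ NET$(B,2s)$, and compute $\|p-q\|$ for each $p\in P$.
   - For each $p\in P$, choose $i(p)\in\{0,\dots,J-1\}$ minimizing $\dfrac{1+|L_{i+1}(p,s)|}{1+|L_i(p,s)|}$.
   - For each $i$, let $P_i=$ NET$(\{p\in P:i(p)=i\},\,3t_i)$.
   - Set $B=\bigcup_i\bigcup_{p\in P_i}L_{i+1}(p,s)$.
3. Compute the distance to each point of $B$ and return the targets.

**Lemma 5.** *Let $\kappa\ge1$ bound the size of every $s$-separated subset of $Y_R(s)$, for every $s>0$. If all calls to* NET *succeed, then* RANGE$(R)$ *returns exactly the targets. It computes $O(\kappa\log\Delta)$ distances and takes $\tilde O(D\kappa+\kappa^{1+\eta})$ time.*

*Proof.* We maintain the invariant that $B\subseteq Y_R(s)$ and that every target is within $s$ of $B$. It holds initially by (A) and (B), since $t_0\ge\Delta$.

After $s$ is halved, every target is within $2s+2cs\le t_0$ of some $p\in P$. With $i=i(p)$, it is then within $t_0+3ct_i\le t_{i+1}$ of a point of $P_i$. Properties (A) and (B) restore the invariant. At the end $s=1/2$, so by integrality every target belongs to $B$.

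Each $P$ is a $2s$-separated subset of $Y_R(2s)$, so $|P|\le\kappa$. The final $B$ is $1/2$-separated and also has at most $\kappa$ points. This bounds the number of distances.

It remains to bound the total length of the lists that are read. For each $p$, the product of the $J$ ratios is at most $1+|L_J(p,s)|\le1+\kappa$. The chosen ratio is therefore at most $(1+\kappa)^{1/J}$.

Fix $i$. Points in the lists $L_i(p,s)$ of different $p\in P_i$ are more than $3t_i-2t_i\ge s$ apart. These lists are thus disjoint, and their union is an $s$-separated subset of $Y_R(s)$. Hence

$$\sum_{p\in P_i}|L_{i+1}(p,s)|\le(1+\kappa)^{1/J}\sum_{p\in P_i}\big(1+|L_i(p,s)|\big)\le2\kappa(1+\kappa)^{1/J}.$$

Each round reads $O(\kappa^{1+1/J})$ list entries, and its calls to NET take $\tilde O(\kappa^{(1+1/J)^2})$ time. ∎

Put $R^*=r(q)^2$, an integer. Let $\kappa(q)$ be the largest size of an $s$-separated subset of $Y_{R^*}(s)$, over all $s>0$. Then $1\le\kappa(q)\le n$.

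**Lemma 6.** *If all calls to* NET *succeed, $\Gamma(q)$ can be found with $O(\kappa(q)\log^2\Delta)$ distances in $\tilde O(D\kappa(q)+\kappa(q)^{1+\eta})$ time, without knowing $R^*$ or $\kappa(q)$.*

*Proof.* Try budgets $\kappa=1,2,4,\dots$, aborting any call to RANGE that exceeds the bounds of Lemma 5 for the current budget. For each budget, run an integer binary search with initial endpoints $-1$ and $\Delta^2$. A tested value $R$ becomes the lower endpoint if RANGE$(R)$ finishes with fewer than $k$ points, and the upper endpoint otherwise. When the endpoints are adjacent, run RANGE at the upper one. Accept if it finishes with at least $k$ points.

The lower endpoint always stays below $R^*$, so an accepted call has $R=R^*$ and is correct. Once $\kappa\ge\kappa(q)$, every call with $R\le R^*$ finishes, because $Y_R(s)\subseteq Y_{R^*}(s)$. The binary search then ends at $R^*$ and accepts. The costs of successive budgets form a geometric sum. ∎

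If the budget ever exceeds $2n$, we scan $X$. Even when the randomness fails, a query therefore uses $O(n\log^2\Delta)$ distances, $\tilde O(Dn+n^2)$ time, and $\tilde O(1)$ calls to NET.

### 4.2 Anchored cells

The second structure assigns each query to a cell and stores $K$ candidates per cell. Its parameters are $K$, an error $\delta\in(0,1/2)$, and a constant margin $\gamma\in(0,1)$. For this structure, $\tilde O$ also hides powers of $\log(K/\delta)$. It starts from a crude approximate neighbor, found in a standard way.

**Lemma 7.** *There is a constant $A=A(\eta)\geq 1$ and a structure of size $\tilde O(nD+n^{1+\eta})$ that, in $\tilde O(D)$ time, returns an* anchor *$p\in X$. For each $q$, we have $\|p-q\|\le A\operatorname{dist}(q,X)$ with probability at least $1-\delta/3$.*

*Proof.* Handle $q\in X$ with a dictionary. Otherwise use a Gaussian projection $\Pi_0$ to $d_0=\lceil\eta'\log n\rceil$ dimensions. For each power of two $\rho\in[1,\Delta]$, take a grid with cells of diameter $\rho$. In every cell within $2\rho$ of some $\Pi_0x$, record one such $x$. This uses $n2^{O(d_0)}=O(n^{1+\eta})$ cells per grid when $\eta'$ is small enough.

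By Markov's inequality, the vector from $q$ to its nearest neighbor expands by more than a factor of two with probability at most $1/4$. A fixed vector shrinks below $t$ times its length with probability at most $(\sqrt e\,t)^{d_0}$ [26]. This is at most $1/(4n)$ for a small constant $t$. So with probability at least $1/2$, the grid with $\rho/2<\operatorname{dist}(q,X)\le\rho$ returns a point within $3\rho/t$ of $q$. Repeat $O(\log(1/\delta))$ times and return the closest point found, or an arbitrary point if none is found. ∎

**Learning method**

Put $\epsilon=(\gamma/(16A))^2$. Independently of the anchor structure, draw $\Pi$ with $d=O(\epsilon^{-2}\log(K/\delta))$. The *cell* of $q$ consists of its anchor $p$, the sketch $(a,z)$ of $q-p$, and the value $\|q-p\|^2$ rounded down to a multiple of $\epsilon a^2$. Queries with $\|z\|>2$ share one extra cell. The number of cells is

$$S=O(n\log\Delta)\,(K/\delta)^{O(1)}.$$

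Each sample $q_i$ gives weight $1/|\Gamma(q_i)|$, within its own cell, to each point of $\Gamma(q_i)$. Every cell stores its $K$ heaviest points. We write $f(q)$ for the list in the cell of $q$.

## 5 Generalization theory

Why should a few stored lines do as well as an index that the learner never saw? By Lemma 6, it is enough to show that $\kappa(q)=O(K_I(q))$.

The *axis* $\ell(x,\phi)$ of a pair is the line through $x$ parallel to $w$ if $\phi=\langle w,\cdot\rangle$. If $\phi$ has pivot $b$, it is the line through $x$ and $b$. When $x=b$, take the line through $x$ parallel to the first coordinate direction. The axes of all free pairs belong to $\mathcal L$.

The next lemma is the central geometric fact. If a probe eliminates a point that is nearly tied with the answer, then either the point is near one of two fixed locations, or the query is near its axis.

**Lemma 8.** *For every probe $\phi$, query $q$ and $r\ge0$, there are two points $g_+,g_-$ such that every $x$ with $|\phi(x)-\phi(q)|\ge r$ satisfies*

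$$\min_\pm\|x-g_\pm\|\cdot\operatorname{dist}\big(q,\ell(x,\phi)\big)\le2\big(\|x-q\|^2-r^2\big).$$

*Proof.* Write $E=\|x-q\|^2-r^2$ and $\lambda=\operatorname{dist}(q,\ell(x,\phi))$. Probes are 1-Lipschitz, so $\|x-q\|\ge r$.

Suppose first that $\phi=\langle w,\cdot\rangle$, and take $g_\pm=q\pm rw$. Write $x-q=tw+y$ with $y\perp w$. Then $|t|\ge r$ and $E=t^2-r^2+\|y\|^2$. Both $\lambda^2=\|y\|^2$ and $\min_\pm\|x-g_\pm\|^2=(|t|-r)^2+\|y\|^2$ are at most $E$, which suffices.

Now let $\phi$ have pivot $b$. If $q=b$, then $\lambda=0$. Otherwise put

$$\alpha=\|q-b\|,\qquad\beta=\|x-b\|,\qquad u=(q-b)/\alpha,\qquad g_\pm=q\pm ru.$$

Let $x'=b+\beta u$ be the result of rotating $x$ about $b$ onto the ray through $q$. If $x=b$, then $x'=x$. If not, let $\theta$ be the angle between $x-b$ and $u$. The law of cosines gives

$$E=(\beta-\alpha)^2-r^2+4\alpha\beta\sin^2(\theta/2)\ge4\alpha\beta\sin^2(\theta/2).$$

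Moreover $\|x-x'\|=2\beta\sin(\theta/2)$ and $\lambda=\alpha\sin\theta\le2\alpha\sin(\theta/2)$. In either case, $\|x-x'\|\,\lambda\le E$.

The point $x'$ is at distance $|\beta-\alpha|-r\le\|x-q\|-r$ from one of $g_\pm$. Since $\lambda\le\|x-q\|$, the product of this distance with $\lambda$ is also at most $E$. The triangle inequality finishes the proof. ∎

The axes of $I$ are unknown to the learner. However, the sample supplies lines that are almost as close to a new query.

**Lemma 9.** *Fix $I$ and $\mathcal D$, and draw $q_1,\dots,q_m,q$ iid from $\mathcal D$. With probability at least $1-|I|/(m+1)$,*

$$\operatorname{dist}(q,\mathcal L)\le2\operatorname{dist}\big(q,\ell(x,\phi)\big)\qquad\text{for all }(x,\phi)\in I.\tag{3}$$

*Proof.* Free pairs satisfy (3) automatically. Fix any other pair. For $y\ne x$, let $\theta(y)\in[0,\pi/2]$ be the angle between its axis and the line $xy$, and put $\theta(x)=\infty$. By symmetry, $\theta(q)$ is strictly less than every $\theta(q_i)$ with probability at most $1/(m+1)$.

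Suppose this does not happen. If $q=x$, then $\operatorname{dist}(q,\mathcal L)=0$. Otherwise some $q_i\ne x$ has $\theta(q_i)\le\theta(q)$, so the lines $xq$ and $xq_i$ make an angle of at most $2\theta(q)$. The latter line is in $\mathcal L$, and its distance from $q$ is at most

$$\|q-x\|\sin\big(\min\{2\theta(q),\pi/2\}\big)\le2\|q-x\|\sin\theta(q)=2\operatorname{dist}\big(q,\ell(x,\phi)\big).$$

Take a union bound over the $|I|$ pairs. ∎

**Theorem 10.** *Fix $\eta\in(0,1]$. From $X$ and $m$ sample queries, the line tables are built in $(n+m+D)^{O(1)}\operatorname{polylog}\Delta$ time and space. For every $k$ they have the following properties.*

1. *For every sample and every query $q$, they return $\Gamma(q)$ with probability at least $1-n^{-3}$.*
2. *Let $\mathcal D$ be any distribution and $I$ any index, which may depend on $X$ and $\mathcal D$. With probability at least $1-|I|/(m+1)-n^{-3}$ over the sample, the query $q\sim\mathcal D$ and the algorithm, the search computes $O(K_I(q)\log^2\Delta)$ distances and takes total time*
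$$\tilde O\big(D\,K_I(q)+K_I(q)^{1+\eta}\big).$$
3. *If $m\ge n^2|I|$, the expected number of distances is $O(\mathbb E[K_I]\log^2\Delta)$, and the expected time is $\tilde O(D\,\mathbb E[K_I]+\mathbb E[K_I^{1+\eta}])$.*

*Proof.* With probability at least $1-n^{-3}$, the matrix $\Pi$ is accurate for $q$ and every call to NET succeeds. Lemma 6 then gives part 1.

Suppose that (3) holds as well. We claim that $\kappa(q)\le2K_I(q)$. If $a=0$, then $Y_{R^*}(s)=\Gamma(q)$ for all $s$, and the claim is immediate. Otherwise, Lemma 3 and (3) show that every axis of $I$ is at distance at least $a/12>0$ from $q$.

Let $\Phi$ be a smallest certificate, and consider the at most $2|\Phi|$ points supplied by Lemma 8 with $r=r(q)$. Any $x\in Y_{R^*}(s)\setminus\Gamma(q)$ is eliminated by a probe in $\Phi$. Its distance to one of these points is therefore at most

$$\frac{2\cdot as/48}{a/12}=\frac s2.$$

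An $s$-separated set has at most one member in each ball of radius $s/2$. Hence $\kappa(q)\le|\Gamma(q)|+2|\Phi|\le2K_I(q)$. Part 2 follows from Lemmas 3, 6 and 9.

For part 3, the exceptional event has probability $O(n^{-2})$. On it, use the worst-case bounds stated after Lemma 6. ∎

Thus $O(n\log n/\delta)$ samples suffice to match the best tree of logarithmic depth, except with probability $\delta+n^{-3}$. The splits may be arbitrary hyperplanes or spheres, and the sample size does not depend on the dimension. A partition tree whose splits all separate some database points has size $O(n^2)$, so polynomially many samples suffice without any bound on depth.

For $|I|=0$, part 2 holds for every individual query with no samples at all. A single structure then competes with the best KD-tree and with the best choice of pivots in AESA, even if these are chosen anew for each query.

We now turn to the anchored cells. Here the competing tree need not certify its answers.

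**Definition 11.** *A* routing tree *is a finite rooted tree whose leaves hold lists of database points and whose edges carry tests $\psi_e=\pm\phi_e-\beta_e$, with $\phi_e$ a probe and $\beta_e\in\mathbb R$. A search at radius $\rho$ starts at the root, evaluates the tests on all edges leaving the nodes it reaches, and follows those with $\psi_e(q)\le\rho$. Its cost is the number of tests plus the total length of the lists reached.*

*The tree is* $(K,\gamma)$-good at $q$ *if, for some $\rho$, the search at radius $\rho$ reaches all of $\Gamma(q)$ and the search at radius $\rho+\gamma r(q)$ costs at most $K$.*

Radius $0$ corresponds to search without backtracking, and radius $r(q)$ to exact search. Points may appear in several leaves, so forests and trees with overlapping cells are included. Following [1], let $\operatorname{miss}_f(q)=|\Gamma(q)\setminus f(q)|/|\Gamma(q)|$.

**Theorem 12.** *Fix $\eta$ and $\gamma$. With $m=\tilde O(n)\,(K/\delta)^{O(1)}$ samples, the learner of Section 4.2 builds in polynomial time a structure of size $\tilde O\big(nD+n^{1+\eta}+n(K/\delta)^{O(1)}\big)$. It produces a list $f(q)$ of at most $K$ points in $\tilde O(D+K)$ time. For every distribution $\mathcal D$ and every routing tree $\mathcal T$, of any size,*

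$$\mathbb E[\operatorname{miss}_f(q)]\le\Pr_{q\sim\mathcal D}\big[\mathcal T\text{ is not }(K,\gamma)\text{-good at }q\big]+\delta,$$

*where the expectation is over the sample, the query and the algorithm.*

*Proof.* We first show that some assignment of lists to cells imitates $\mathcal T$. From the cell of $q$, estimate each inner product $\langle y,q-p\rangle$ by $a\langle\Pi y,z\rangle$. This gives an estimate of every linear probe. For a pivot $b$, put $L=\|b-p\|$ and use

$$\|q-b\|^2=L^2+\|q-p\|^2-2\langle b-p,q-p\rangle.$$

Substitute the estimated inner product and the rounded value of $\|q-p\|^2$, and take the square root of the positive part.

Give each leaf a value equal to the largest estimated test on its path. Concatenate the leaf lists in increasing order of value, and let $f^*(q)$ consist of the first $K$ entries. This list depends only on the cell. On the extra cell, let it be empty.

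Fix a query at which $\mathcal T$ is good, with radius $\rho$, and write $r=r(q)$. The search at radius $\rho+\gamma r$ evaluates at most $K$ tests, and neither these tests nor $p$ depend on $\Pi$. By Lemmas 2 and 7, with probability at least $1-2\delta/3$ we have $a\le2Ar$ and $\|z\|\le2$, and (1) holds for all these tests.

On this event, each linear test has error at most $3\epsilon a$. For a pivot, the error in the squared distance is at most $\epsilon a^2+6\epsilon aL$. If $L\le2a$, the error in the distance is at most $\sqrt{13\epsilon}\,a$. If $L>2a$, the true distance is at least $L/2$, so the error is at most $13\epsilon a$. In every case it is at most $4\sqrt\epsilon\,a\le\gamma r/2$.

A leaf reached at radius $\rho$ therefore has value at most $\rho+\gamma r/2$. A leaf not reached at radius $\rho+\gamma r$ has an evaluated test on its path exceeding $\rho+\gamma r$, so its value exceeds $\rho+\gamma r/2$. The leaves of value at most $\rho+\gamma r/2$ thus hold at most $K$ entries, and they include all of $\Gamma(q)$. Hence $\operatorname{miss}_{f^*}(q)=0$.

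Finally, condition on the anchor structure and on $\Pi$. The learner minimizes the empirical miss rate over at most $(n+1)^{KS}$ assignments, one of which is $f^*$. By Hoeffding's inequality and a union bound, its expected excess miss rate is $O(\sqrt{KS\log n/m})$. This is at most $\delta/3$ for the stated $m$. ∎

For example, suppose a balanced halfspace tree routes each query to its nearest neighbor, as in [2], and the query is more than $\gamma r(q)$ from each split on its path. Then $K=O(\log n)$. For constant $\delta$, we find the exact neighbor with probability $1-\delta$ in $\tilde O(D)$ time, using $\tilde O(nD+n^{1+\eta})$ space.

## 6 Lower bounds

We now show that neither the exponent of $K$ nor the sample size for balanced trees in Theorem 10 can be improved by much. The orthogonal vectors hypothesis states that no bounded-error algorithm decides in time $M^{2-\Omega(1)}$ whether two sets of $M$ vectors in $\{0,1\}^{\lceil\log^2M\rceil}$ contain an orthogonal pair. It follows from the randomized strong exponential time hypothesis [28]. Our reduction builds on the standard grouping argument for data structures [29].

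Call a learner *safe* if it runs in polynomial time and, for every database, sample and query, errs with probability at most $1/n$. The line tables are safe.

**Theorem 13.** *Assume the orthogonal vectors hypothesis, let $k=1$, and fix $\theta,\zeta\in(0,1)$. Even for $D=O(\log^2n)$ and $\Delta=n^{O(1)}$, no safe learner can guarantee query time $O(n^{\theta(1-\zeta)})$ with probability at least $1/2$ in either of the following settings.*

1. *It has polynomially many samples, and some KD-tree has cost $O(n^\theta)$ throughout the support of $\mathcal D$.*
2. *It has at most $n^{1-\theta}/4$ samples, and some hyperplane tree of depth $O(\log n)$ has cost $O(\log n)$ throughout the support of $\mathcal D$.*

*Proof.* Let $U,U'$ be an orthogonal vectors instance. Split $U$ into groups of $n_0=\lceil M^\alpha\rceil$ vectors, for a small constant $\alpha>0$, padding the last group with repeats. For a group $u_1,\dots,u_{n_0}$ and each $u'\in U'$, define

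$$x_j=(n_0u_j,\,j),\qquad y(u')=-W\,(u',1),\qquad W=1+2\max_j\|x_j\|^2.$$

The integers $\langle x_j,(u',1)\rangle=n_0\langle u_j,u'\rangle+j$ are distinct. Their minimizer $x^*$ also minimizes $\langle u_j,u'\rangle$. For every $x_j\ne x^*$,

$$\langle x_j-x^*,\;x^*-y(u')\rangle\ge W-2\max_l\|x_l\|^2>0.$$

So $x^*$ is the unique nearest neighbor of $y(u')$. Moreover, a single hyperplane orthogonal to $x^*-y(u')$, placed just beyond $x^*$, prunes all the other points.

Form a database from $T=\lceil n_0^{(1-\theta)/\theta}\rceil$ copies of the group, translated along a new coordinate. Make the spacing more than twice the largest distance $\|x_j-y(u')\|$. Then $n=Tn_0$, $n_0=\Theta(n^\theta)$ and $n^{1-\theta}\le T$. For a query placed in one copy, a balanced tree on the new coordinate eliminates all other copies with $O(\log n)$ tests.

Suppose a learner as in the statement exists, and let $\mathcal D_0$ be any distribution on the vectors $y(u')$. We obtain a structure that errs with probability at most $1/n$ on each vector, and that finishes in $O(n_0^{1-\zeta})$ time with probability at least $1/4$ on $y\sim\mathcal D_0$.

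In setting 1, it suffices to place $\mathcal D_0$ in the first copy.

In setting 2, draw $y_1,\dots,y_T$ iid from $\mathcal D_0$, place $y_t$ in copy $t$, and let $\mathcal D$ be uniform on these $T$ queries. One extra split per copy gives a tree of cost $O(\log n)$. Train on $\mathcal D$, choose a copy $t_0$ uniformly, and place each incoming vector in that copy. With probability at least $3/4$, no sample came from copy $t_0$. Conditioned on this, $y_{t_0}$ is a draw from $\mathcal D_0$ independent of the structure and of $t_0$. A fresh draw therefore meets the time bound with probability at least $1/2-1/4$.

For each group, now run $O(\log M)$ rounds. In each round, let $\mathcal D_0$ be uniform on the vectors not yet answered. Build the structure, query all these vectors with a time cutoff, and remove those that receive an answer. The expected number remaining falls by a factor of $3/4$ per round, so with probability $1-o(1)$ none remains.

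Test every returned pair for orthogonality. If an orthogonal pair $(u,u')$ exists, then in the group of $u$ the vector $y(u')$ receives a wrong answer with probability $O(\log M)/n=o(1)$. So an orthogonal pair is found with probability $1-o(1)$.

Choose $\alpha$ so that each construction takes $\tilde O(M)$ time. The total time is

$$\tilde O\big((M/n_0)\cdot M\,n_0^{1-\zeta}\big)=\tilde O(M^{2-\alpha\zeta}),$$

contradicting the hypothesis. ∎

Taking $\theta$ small in setting 2 shows that a safe learner needs $n^{1-o(1)}$ samples to match balanced hyperplane trees. With polynomial space, sample queries are therefore unnecessary for matching KD-trees but essential for matching trees with arbitrary split directions.

## 7 Conclusion

A polynomial-time learner can nearly match the query time of the best triangle-inequality index, in any dimension and for any query distribution. It does so without finding that index: a short certificate forces the near ties into a few clusters, and lines through sample queries suffice to search them.

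Two limitations remain. The space in Theorem 10 is far from practical, and we reach near-linear space only for inexpensive trees with a margin. The benchmark also excludes bounds that combine many probes at once. It would be interesting to remove either restriction.

## References

[1] L. Cayton and S. Dasgupta. A learning framework for nearest neighbor search. In *NIPS*, 2007.

[2] S. Khanna, A. Padaki, and E. Waingarten. Learning partition trees for nearest neighbor search. arXiv:2607.09909, 2026.

[3] J. H. Friedman, J. L. Bentley, and R. A. Finkel. An algorithm for finding best matches in logarithmic expected time. *ACM Transactions on Mathematical Software*, 3(3):209–226, 1977.

[4] S. Omohundro. Five balltree construction algorithms. Technical report, ICSI, 1989.

[5] P. N. Yianilos. Data structures and algorithms for nearest neighbor search in general metric spaces. In *SODA*, 1993.

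[6] A. Beygelzimer, S. Kakade, and J. Langford. Cover trees for nearest neighbor. In *ICML*, 2006.

[7] M. T. Orchard. A fast nearest-neighbor search algorithm. In *ICASSP*, 1991.

[8] E. Vidal. An algorithm for finding nearest neighbours in (approximately) constant average time. *Pattern Recognition Letters*, 4:145–157, 1986.

[9] V. Pestov. Lower bounds on performance of metric tree indexing schemes for exact similarity search in high dimensions. *Algorithmica*, 2013.

[10] M. Bazzani and S. Dasgupta. Performance bounds for nearest neighbor search with k-d trees. arXiv:2605.11313, 2026.

[11] M. L. Hetland. Optimal metric search is equivalent to the minimum dominating set problem. arXiv:2008.09607, 2020.

[12] S. Maneewongvatana and D. Mount. Analysis of approximate nearest neighbor searching with clustered point sets. In *ALENEX*, 1999.

[13] K. L. Clarkson. Nearest neighbor queries in metric spaces. *Discrete & Computational Geometry*, 22:63–93, 1999.

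[14] A. Kalavas and I. Psarros. Space-efficient approximate spherical range counting in high dimensions. arXiv:2603.12106, 2026.

[15] R. Fagin, A. Lotem, and M. Naor. Optimal aggregation algorithms for middleware. *Journal of Computer and System Sciences*, 66:614–656, 2003.

[16] P. Afshani, J. Barbay, and T. M. Chan. Instance-optimal geometric algorithms. *Journal of the ACM*, 64(1), 2017.

[17] A. Andoni and D. Beaglehole. Learning to hash robustly, guaranteed. In *ICML*, 2022.

[18] T. Christiani, R. Pagh, and M. Thorup. Confirmation sampling for exact nearest neighbor search. arXiv:1812.02603, 2018.

[19] P. Indyk and R. Motwani. Approximate nearest neighbors: towards removing the curse of dimensionality. In *STOC*, 1998.

[20] E. Kushilevitz, R. Ostrovsky, and Y. Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. In *STOC*, 1998.

[21] S. Mahabadi. Approximate nearest line search in high dimensions. In *SODA*, 2015.

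[22] R. Krauthgamer and J. R. Lee. Navigating nets: simple algorithms for proximity search. In *SODA*, 2004.

[23] D. Eppstein, S. Har-Peled, and A. Sidiropoulos. Approximate greedy clustering and distance selection for graph metrics. *Journal of Computational Geometry*, 2020.

[24] B. Awerbuch and D. Peleg. Sparse partitions. In *FOCS*, 1990.

[25] R. I. Arriaga and S. Vempala. An algorithmic theory of learning: robust concepts and random projection. In *FOCS*, 1999.

[26] S. Dasgupta and A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms*, 22(1):60–65, 2003.

[27] M. Datar, N. Immorlica, P. Indyk, and V. S. Mirrokni. Locality-sensitive hashing scheme based on p-stable distributions. In *SoCG*, 2004.

[28] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348:357–365, 2005.

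[29] K. Bringmann. Fine-grained complexity theory: conditional lower bounds for computational geometry. arXiv:2110.10283, 2021.
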